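# Adaptive Bilevel Optimization against Every Mirror Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent needs a Bregman function that fits the objective, and its guarantee is only as good as that fit. We show that, at polynomial cost, the Bregman function need not be known or learned. For any Lipschitz objective that is bounded below, we give a randomized method that uses only function values and returns a point with the following property. For each valid mirror map, the expected decrease promised by an exact mirror step within a trust region is at most $\epsilon$. The mirror map may be nonquadratic, nonsmooth and arbitrarily large, and none of its constants enters the bound. The method uses $\tilde O(d^5(1+\Delta/\epsilon)G^2/\epsilon^2)$ evaluations, where $\Delta$ is the initial gap and $G$ is the Lipschitz constant times the trust-region radius in an unknown norm. Euclidean conditioning appears only in logarithms. We deduce linear convergence under a Polyak-Łojasiewicz (PL) condition in an unknown mirror geometry. We also obtain a polynomial bound for nonconvex-PL bilevel problems with no smoothness at either level. Finally, we prove that deterministic methods need $e^{\Omega(d)}$ queries for the same stationarity guarantee.

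## 1 Introduction

Bilevel optimization models tasks, such as hyperparameter selection, in which one problem is constrained by the solution of another. We consider

$$
\min_{x\in\mathbb R^d}\ \Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)\in\arg\min_{y\in\mathbb R^p}g(x,y). \tag{1}
$$

Here $h$ is a finite convex regularizer. Both $f$ and $g$ may be nonconvex and nonsmooth.

**Table 1.** What different methods must know about the geometry. The mirror gap is defined in (2).

| Method | Objective | Geometry | Guarantee |
|---|---|---|---|
| AdaPAG [13] | smooth nonconvex-PL bilevel | bounded matrices, Euclidean constants | gradient mapping |
| Bregman gradient, DC algorithm [5, 10] | relatively smooth, or DC | one given mirror map | stationarity for that map |
| Multidimensional backtracking [18] | smooth strongly convex | unknown diagonal matrix | best linear rate, up to $\sqrt{2d}$ |
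| Goldstein methods [25] | Lipschitz | given norm | small average of nearby gradients |
| AdaPS (this paper) | Lipschitz | unknown norm and unknown mirror map | mirror gap for every map |

For a smooth PL lower level, Xiao, Lu and Chen [23] analyze an alternating method, and Shi et al. [22] give an adaptive one. Chen, Li and So [7] treat hyper-objectives that are nonsmooth but weakly convex or weakly concave. Our starting point is Huang [13], who proposes mirror descent with adaptive Bregman functions at both levels. The analysis there covers quadratic Bregman functions with bounds on their eigenvalues. Its step sizes depend on Euclidean smoothness and PL constants, so it shows no gain from a favorable geometry.

Such gains are well understood when the geometry is supplied. Mirror descent with a convex $\psi$ decreases $\Phi$ whenever $\psi-\Phi$ is convex [4, 5, 21], and it converges linearly under Bregman versions of the PL condition [3]. The same iteration is the difference-of-convex (DC) algorithm for $\Phi=\psi-(\psi-\Phi)$ [10]. Choosing $\psi$ is difficult: optimizing over the DC decompositions of a polynomial is NP-hard [1]. Methods that learn the geometry search over matrices [11, 12, 18] or start from a curvature model chosen by the user [14]. This leaves the following question.

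> **Can a single efficient method obtain the stationarity guarantee of every valid mirror map, without being given any of them?**

We answer it affirmatively. Our contributions are as follows.

1. We give an adaptive proximal sampler (AdaPS) whose output has a small expected mirror gap for every valid mirror map (Theorem 1). To our knowledge, this is the first polynomial bound that is uniform over all DC decompositions of a black-box Lipschitz function.
2. We minimize a function to accuracy $\epsilon$ with $\mathrm{poly}(p,\kappa,\log(1/\epsilon))$ evaluations when it is PL with constant $\kappa$ in an unknown mirror geometry (Theorem 2). Combining the two results solves (1) without derivatives (Theorem 3).
3. We show that randomization is necessary for the first result (Theorem 4).

The main observation concerns the displacement of a mirror step, viewed as a vector field. Whatever the mirror map, its divergence has a one-sided bound of $d$. Integration by parts then bounds the mirror gap under any distribution that is locally close to a Gibbs distribution.

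This extends the bound of Kalai and Vempala [15] for Gibbs distributions in convex optimization. Vector fields of controlled divergence also appear in the Langevin analysis of [26]. The sampler is a clipped form of the proximal sampler [19, 8], and the use of entropy dissipation in place of mixing follows [2]. Our matrix update differentiates a Gaussian average with respect to its mean and width, as in [20].

### Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^TAv$. For a symmetric convex body $C$, $\|\cdot\|_C$ is the norm with unit ball $C$. The vector $\xi$ is standard Gaussian, with density $\mathcal N$. The map $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$. The directional derivative of $\varphi$ is $\varphi'(x;s)$. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

## 2 Preliminaries

### 2.1 Definitions and Assumptions

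**Definition 1.** A *mirror map* for $\Phi$ is a convex $\psi:\mathbb R^d\to\mathbb R$ such that $\varphi=\psi-\Phi$ is convex. Its *mirror gap* on a convex set $C\ni0$ is

$$
\operatorname{gap}_{\psi,C}(x)=\sup_{s\in C}\big\{\psi(x)-\psi(x+s)+\varphi'(x;s)\big\}. \tag{2}
$$

For differentiable functions the expression in braces is $-\langle\nabla\Phi(x),s\rangle-D_\psi(x+s,x)$, where $D_\psi$ is the Bregman distance. So (2) is the model decrease of an exact mirror step. The step size is absorbed into $\psi$. Convexity of $\varphi$ gives

$$
\psi(x)-\psi(x+s)+\varphi'(x;s)\le\Phi(x)-\Phi(x+s). \tag{3}
$$

With $C=\mathbb R^d$, the gap contains several familiar measures.

- If $\psi=\frac1{2\gamma}\|\cdot\|_A^2+h$, it is at least $\frac\gamma2\|\mathcal G\|_A^2$, where $\mathcal G$ is the gradient mapping of [13].
- If $\Phi$ is convex and $\psi=\Phi$, it is $\Phi(x)-\inf\Phi$.
- If $\psi=\Phi+\frac12\|\cdot\|_A^2$ is convex, it is the difference between $\Phi$ and its Moreau envelope in the norm $\|\cdot\|_A$.
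- For a DC decomposition, it is the gap of the DC algorithm [24].

When $0$ is interior to $C$, the gap vanishes exactly when $\Phi'(x;s)\ge0$ for all $s$. Clarke or Goldstein stationarity does not control it. For example, $0$ is Clarke stationary for $\max\{-|x|,-1\}$, but the mirror map $(|x|-1)_+$ has gap $1$ there.

**Assumption 1.** We know $x_0$, $G>0$, $\Delta\ge0$ and $R\ge1$ such that $\Phi$ is $GR$-Lipschitz and $\Phi(x_0)-\Phi^*\le\Delta$, where $\Phi^*=\inf\Phi$.

The *trust region* is

$$
K=\{v:\ \|v\|\le R,\ \ |\langle\nabla\Phi(x),v\rangle|\le G\ \text{ for almost every }x\}. \tag{4}
$$

It is a symmetric convex body containing the ball of radius $1/R$, and the algorithm does not know it. If $\Phi$ is $L$-Lipschitz in some norm, then $K$ contains every $v$ with $\|v\|\le R$ whose length in that norm is at most $G/L$. The parameter $R$ will appear only in logarithms, so a very crude value suffices.

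For the lower level we use the following condition.

**Definition 2.** Let $\kappa\ge1$. A function $g:\mathbb R^p\to\mathbb R$ with finite infimum $g^*$ is *$\kappa$-mirror-PL* if, for each $c>0$, there are a mirror map $\psi$ for $g$ and a symmetric convex body $C$ such that

1. $\min\{g,g^*+c\}$ is $\kappa c$-Lipschitz in $\|\cdot\|_C$;
2. $\operatorname{gap}_{\psi,C}(y)\ge(g(y)-g^*)/\kappa$ whenever $g(y)<g^*+c$.

It has *scale* $R$ on an interval of values $c$ if these bodies lie between the Euclidean balls of radii $1/R$ and $R$.

The constant $\kappa$ is invariant under invertible affine changes of variable.

**Assumption 2.** Each $g(x,\cdot)$ is $\kappa$-mirror-PL, with maps and bodies that may depend arbitrarily on $x$. Let $g^*(x)=\min_yg(x,y)$. There are known constants $C_f,\theta>0$ such that

$$
|f(x,y)-F(x)|\le C_f\,(g(x,y)-g^*(x))^\theta\quad\text{whenever } g(x,y)-g^*(x)\le1 .
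$$

The gap $g(x,0)-g^*(x)$ is bounded by a known polynomial in $\|x\|$. For $t\ge1$, the scale of $g(x,\cdot)$ on $[1/t,t]$ is bounded by a known polynomial in $\|x\|$ and $t$.

### 2.2 Useful Lemmas

The first lemma is the only place in the proof of Theorem 1 that uses the structure of a mirror step.

**Lemma 1.** Under Assumption 1, let $\psi$ be any mirror map and let $\eta>0$. There is a measurable $u:\mathbb R^d\to K$ such that

$$
\langle\nabla\Phi(x),u(x)\rangle\ge\max\{\operatorname{gap}_{\psi,K}(x)-\eta,\,0\}\quad\text{for almost every }x, \tag{5}
$$

and, for every Lipschitz $q\ge0$ with $q$ and $\nabla q$ integrable,

$$
-\int\langle\nabla q,u\rangle\le d\int q. \tag{6}
$$

**Lemma 2.** A mirror map for $\Phi$ is also a mirror map for $\min\{\Phi,c\}$. The two gaps agree at every point where $\Phi<c$.

**Lemma 3.** The following functions are mirror-PL.

(a) Suppose $g$ is $1$-smooth and $(1/\kappa_0)$-PL in a norm $\|\cdot\|_B$ with $B\succ0$. Then one can take $\kappa=\max\{2,\kappa_0\}$.

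(b) Suppose $g=g^*+\psi-\varphi$ has a unique minimizer $y^*$, where $\psi,\varphi\ge0$ are convex and vanish at $y^*$. Suppose also that, for some $\kappa_0\ge1$ and all $y$,

$$
\operatorname{gap}_{\psi,\mathbb R^p}(y)\ge\frac{g(y)-g^*}{\kappa_0},\qquad \psi\big(y^*\pm2(y-y^*)\big)\le\kappa_0\,(g(y)-g^*).
$$

Then one can take $\kappa=4\kappa_0$.

(c) Suppose $g(y_1,y_2)=|y_2-b(y_1)|$, where $|\cdot|$ is any norm and $b$ is any $C^2$ map with bounded first and second derivatives. Then one can take $\kappa=2$.

Part (a) includes the lower-level problems of [13], measured in their best preconditioner. Part (b) combines a Bregman PL inequality with a Bregman growth condition. The functions in (c) are nonsmooth, are generally nonconvex, and have a curved set of minimizers. They admit no quadratic mirror map.

## 3 Adaptive Proximal Sampling Algorithms

Fix $0<\epsilon\le G$ and set

$$
\Lambda=C_0\log\frac{2dR(G+\Delta)}{\epsilon},\quad n=\lceil d\Lambda\rceil,\quad \beta=\frac\epsilon n,\quad \Gamma=\frac{60\,n^{5/2}G}{\epsilon},\quad T=\Big\lceil32\Big(1+\frac\Delta\epsilon\Big)\Gamma^2\Big\rceil. \tag{7}
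$$

Since $\log(nRT)=O(\log C_0+\Lambda/C_0)$, we can fix the absolute constant $C_0$ so that

$$
\log(nRT)\le\Lambda/20. \tag{8}
$$

In particular $\Lambda\ge200$.

### 3.1 Adaptive Proximal Sampler

Given an adaptive matrix $A\succ0$, define the probability density

$$
q(x\mid z)\ \propto\ \exp\Big(-\tfrac12\|x-z\|_A^2-\operatorname{clip}\frac{\Phi(x)-\Phi(z)}{\beta}\Big).
$$

To sample it, propose $x=z+A^{-1/2}\xi$ and accept with probability $\exp(-1-\operatorname{clip}((\Phi(x)-\Phi(z))/\beta))$. This takes at most $e^2$ proposals on average.

A pair $(x,z)$ *passes the test* if $\|x-z\|_A\le n$ and $|\Phi(x)-\Phi(z)|\le3\beta/4$.

> **Algorithm 1 (AdaPS).** Start with $A=R^{-2}I$. For $t=1,\dots,T$:
>
> 1. Draw $z=x_{t-1}+A^{-1/2}\xi$ and test $(x_{t-1},z)$.
> 2. If that pair passes, draw $x_t\sim q(\cdot\mid z)$ and test $(x_t,z)$.
> 3. If a pair $(x,z)$ fails either test:
>    - if $\|x-z\|_A>n$, or if $n$ matrix updates have already been made, stop and return $\hat x=x_0$;
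>    - otherwise update $A$ by Algorithm 2 and set $x_t=x_0$.
>
> Return $\hat x$ chosen uniformly from $x_1,\dots,x_T$.

### 3.2 Adaptive Matrix Update

A failed test shows that the Gaussian is too wide in some direction. Algorithm 2 finds such a direction. We state it in the coordinates $A^{1/2}x$, in which $A$ is the identity.

> **Algorithm 2.** Given the failed pair $(x,z)$, let $c(\cdot)=\operatorname{clip}((\Phi(\cdot)-\Phi(z))/\beta)$ and $\tau_0=\beta/(8GR^2\sqrt d)$. Define
>
> $$m=\int_0^1\mathbb E\big[c(z+t(x-z)+\xi)\,\xi\big]\,dt,\qquad H=\int_{\tau_0}^1\mathbb E\big[(c(z+\tau\xi)-c(x+\tau\xi))(\xi\xi^T-I)\big]\frac{d\tau}\tau .$$
>
> 1. Estimate $m$ and $H$ from $O(n^4\Lambda^2)$ independent samples, with $t$ and $\log\tau$ uniform.
> 2. Let $w$ be the longest estimated column of $[H,\ m]$, scaled to unit length.
> 3. In the original coordinates, return $A+A^{1/2}ww^TA^{1/2}$.

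Neither algorithm uses a mirror map or solves a mirror subproblem. The work per evaluation is polynomial-time linear algebra.

## 4 Convergence Analysis

### 4.1 Convergence Analysis of AdaPS

We first control the adaptive matrix.

**Lemma 4.** With probability at least $1-1/T$, Algorithm 1 makes at most $n/3$ updates, and every matrix it uses satisfies $\|v\|_A\le\Gamma$ for all $v\in K$.

A *phase* is a maximal run of iterations that use the same matrix. An iteration is *successful* if both of its tests pass.

**Lemma 5.** Condition on the history at the start of a phase, and suppose that $\|v\|_A\le\Gamma$ on $K$. Let $N$ be the number of iterations in the phase. For every mirror map $\psi$,

$$
\mathbb E\sum_{t\text{ successful}}\operatorname{gap}_{\psi,K}(x_t)\le\frac\epsilon4\,\mathbb EN+\frac{8(\Delta+\epsilon)\Gamma^2}{n}+3\epsilon\Gamma ,
$$

where the sum runs over the phase. The probability that a successful iterate of the phase has $\Phi(x_t)>\Phi(x_0)+\epsilon$ is at most $e^{-3n/4}$.

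**Theorem 1.** Under Assumption 1, for $0<\epsilon\le G$, Algorithm 1 makes

$$
\tilde O\Big(d^5\Big(1+\frac\Delta\epsilon\Big)\frac{G^2}{\epsilon^2}\Big)
$$

evaluations of $\Phi$ in expectation. Its output satisfies

$$
\sup_{\psi}\ \mathbb E\,\operatorname{gap}_{\psi,K}(\hat x)\le\epsilon,\qquad \mathbb P\big(\Phi(\hat x)>\Phi(x_0)+\epsilon\big)\le\frac{\epsilon}{100\,G},
$$

where the supremum is over all mirror maps for $\Phi$. The same conclusions hold if each evaluation has an error of at most $\beta/T^2$.

The trust region can be removed when a sublevel set is bounded.

**Corollary 1.** Let $\Phi$ be locally Lipschitz with $\Phi(x_0)-\Phi^*\le\Delta$, and let $S=\{\Phi\le\Phi(x_0)+2\epsilon\}$. Suppose that, in some unknown norm, $S$ has diameter at most $D$ and $\nabla\Phi$ has dual norm at most $L$ almost everywhere on $S$. Suppose that the ball of radius $D$ in this norm lies between the Euclidean balls of radii $1/R$ and $R$. Run Algorithm 1 on $\min\{\Phi,\Phi(x_0)+2\epsilon\}$ with $G=LD\ge\epsilon$. Then, for every mirror map $\psi$ for $\Phi$ and every $\delta>0$,

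$$
\mathbb P\big(\operatorname{gap}_{\psi,\mathbb R^d}(\hat x)>\epsilon/\delta\big)\le\delta+\frac{\epsilon}{100\,G}.
$$

**Remark 1.** One output distribution serves all mirror maps. A map may depend on $\Phi$ in any way, but not on the random choices of the algorithm.

**Remark 2.** The gap is evaluated at $\hat x$ itself, with no smoothing radius and no passage to a nearby point. For general Lipschitz functions, efficient methods cannot find a point with a small subgradient [25], or even a point near one [17]. Theorem 1 is consistent with these results, because a valid $\psi$ must account for the convex kinks of $\Phi$.

### 4.2 Convergence Analysis under the Mirror-PL Condition

**Theorem 2.** Let $g:\mathbb R^p\to\mathbb R$ be $\kappa$-mirror-PL with scale $R$ on $[\epsilon,2\Delta]$, where $\epsilon<\Delta$, and let $g(y_0)-g^*\le\Delta$. Given $y_0,\kappa,R,\Delta$, one can find $y$ with $g(y)-g^*\le\epsilon$, with probability at least $1-\delta$, using

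$$
\tilde O\big(p^5\kappa^5\log(2\Delta/\epsilon)\log(2/\delta)\big)
$$

evaluations of $g$ in expectation.

**Theorem 3.** Under Assumptions 1 and 2, for $0<\epsilon\le G$, there is a randomized method for (1) whose output satisfies $\sup_\psi\mathbb E\operatorname{gap}_{\psi,K}(\hat x)\le\epsilon$. Its expected number of evaluations of $f$, $g$ and $h$ is

$$
\tilde O\Big(d^5p^5\kappa^5\Big(1+\frac\Delta\epsilon\Big)\frac{G^2}{\epsilon^2}\Big).
$$

Here $\theta$ and the degrees of the polynomials in Assumption 2 are treated as constants.

**Remark 3.** The unimodal setting of [13] satisfies Assumption 2 with $\theta=1/2$, by Lemma 3(a) and quadratic growth. On well-conditioned smooth problems AdaPAG is much faster than our method. Theorem 3 also applies when Hessians and hypergradients do not exist, and when the Euclidean condition number of the lower level is exponentially large.

### 4.3 Lower Bound for Deterministic Algorithms

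**Theorem 4.** Let $d\ge2$, $x_0=0$, $G=3$, $R=1$ and $\Delta=2$. Consider a deterministic method that receives the value and all derivatives of $\Phi$ at each query. Suppose that $x_0$, its queries and its outputs comprise at most $e^{(d-1)/100}$ points. Then there are a smooth $\Phi$ satisfying Assumption 1 and a mirror map $\psi$ such that $\operatorname{gap}_{\psi,K}\ge1/36$ at all of these points.

**Remark 4.** This covers every deterministic rule for generating adaptive matrices, even if the method returns a random iterate. The proof is a resisting-oracle argument of the kind used for Goldstein stationarity [9, 16]. Separately, some polynomial dependence on dimension is necessary in Theorem 2. Every strongly convex quadratic is $2$-mirror-PL, and minimizing quadratics to polynomial accuracy takes $\Omega(p)$ gradient queries even with randomization [6].

## 5 Conclusions

An adaptive matrix combined with sampling attains the stationarity guarantee of every mirror map at polynomial cost. This yields derivative-free guarantees for nonconvex-PL bilevel problems whose geometry is unknown at both levels. We have not optimized the exponents, and we make no claim of practical efficiency. Our mirror maps are finite on all of $\mathbb R^d$, so barriers and hard constraints are not covered. It also remains open whether the polynomial dependence on $LD$ in Corollary 1 can be made logarithmic.

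## A Appendix

### A.1 Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** Let $\eta'=\eta/R^2$. At each point where $\varphi$ is differentiable, let $s(x)$ be the unique minimizer over $K$ of

$$
\psi(x+s)-\langle\nabla\varphi(x),s\rangle+\eta'\|s\|^2. \tag{9}
$$

Put $u=-s$ at these points and $u=0$ elsewhere. Since $K$ is symmetric, $u(x)\in K$. Where $\psi$ is also differentiable, its convexity gives

$$
\langle\nabla\Phi(x),u(x)\rangle\ge\psi(x)-\psi(x+s(x))+\langle\nabla\varphi(x),s(x)\rangle.
$$

Comparing $s(x)$ in (9) with $0$ and with a maximizer of (2) proves (5).

For (6), we approximate by smooth problems. Fix a smooth, symmetric, nonnegative mollifier supported in the unit ball. Let $\psi_j,\varphi_j$ be the mollifications of $\psi,\varphi$ at radius $1/j$. Let $\delta_j$ be the mollification of $\operatorname{dist}(\cdot,K)$ at radius $j^{-2}$. These functions are smooth and convex, and

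$$
\operatorname{dist}(\cdot,K)\le\delta_j\le\operatorname{dist}(\cdot,K)+j^{-2}.
$$

Set $\omega_j(s)=\eta'\|s\|^2+j\delta_j(s)$. Let $s_j(x)$ minimize $\psi_j(x+s)-\langle\nabla\varphi_j(x),s\rangle+\omega_j(s)$ over $\mathbb R^d$.

The point $Y(x)=x+s_j(x)$ solves $\nabla\psi_j(Y)+\nabla\omega_j(Y-x)=\nabla\varphi_j(x)$. By the implicit function theorem, $Y$ is smooth and

$$
\big(\nabla^2\psi_j(Y)+\nabla^2\omega_j(Y-x)\big)\,DY=\nabla^2\varphi_j(x)+\nabla^2\omega_j(Y-x).
$$

So $DY$ is a product of two positive definite matrices, and its trace is positive. Hence

$$
\operatorname{div}(-s_j)=d-\operatorname{tr}DY\le d. \tag{10}
$$

Next compare $s_j(x)$ with $0$. Convexity of $\psi_j$ and the bound $\|\nabla\psi_j-\nabla\varphi_j\|\le GR$ give

$$
\eta'\|s_j\|^2+j\operatorname{dist}(s_j,K)\le1/j+GR\|s_j\|.
$$

Thus the $s_j$ are uniformly bounded and $\operatorname{dist}(s_j,K)\to0$. Where $\varphi$ is differentiable, $\nabla\varphi_j(x)\to\nabla\varphi(x)$. Also $\psi_j\to\psi$ locally uniformly, $j\delta_j\ge0$ everywhere, and $j\delta_j\le1/j$ on $K$. Therefore every cluster point of $s_j(x)$ minimizes (9) over $K$, and $s_j\to s$ almost everywhere.

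For compactly supported $q$, inequality (6) follows from (10), integration by parts and dominated convergence. Since $u$ is bounded, a cutoff extends it to all the stated $q$. ∎

**Proof of Lemma 2.** The function $\psi-\min\{\Phi,c\}=\max\{\varphi,\psi-c\}$ is convex. It equals $\varphi$ near every point where $\Phi<c$. ∎

**Proof of Lemma 3.** (a) Take $\psi=\frac12\|\cdot\|_B^2$ and $C=\{\|v\|_B\le\sqrt{2c}\}$. Smoothness gives $\|\nabla g\|_{B^{-1}}^2\le2(g-g^*)$. On $\{g<g^*+c\}$ we therefore have $|\langle\nabla g,v\rangle|\le2c$ for $v\in C$, and $B^{-1}\nabla g\in C$. The gap there equals $\frac12\|\nabla g\|_{B^{-1}}^2\ge(g-g^*)/\kappa_0$.

(b) Translate so that $y^*=0$ and $g^*=0$. Since $\psi\ge g$, the convex function $\psi$ has a unique minimizer and so is coercive. Hence $C'=\{v:\psi(\pm2v)\le\kappa_0c\}$ is a symmetric convex body. It contains $\{g\le c\}$.

On $2C'$ we have $0\le\varphi\le\psi\le\kappa_0c$. So any subgradient $r$ of either function at a point of $C'$ satisfies $|\langle r,v\rangle|\le\kappa_0c$ for $v\in C'$. This proves condition 1 with $C=2C'$ and $\kappa=4\kappa_0$.

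Let $g(y)<c$. By (3), any step $s$ with positive model decrease has $g(y+s)<c$. So $s\in C'-C'=C$. The gaps on $C$ and on $\mathbb R^p$ therefore agree at $y$, which proves condition 2.

(c) The function $g$ is the supremum of $\langle r,y_2-b(y_1)\rangle$ over the dual unit ball. Hence $\psi=g+M\|y_1\|^2$ is convex for large $M$, and it is a mirror map. Choose $L>0$ with $|b(y_1)-b(y_1')|\le L\|y_1-y_1'\|$, and take $C=\{L\|v_1\|\le c,\ |v_2|\le c\}$. Then $g$ is $2c$-Lipschitz in $\|\cdot\|_C$. When $g(y)<c$, the step $(0,b(y_1)-y_2)$ lies in $C$ and has model decrease $g(y)$. ∎

### A.2 Convergence Analysis of AdaPS

We first analyze the process in which the acceptance probabilities for $q(\cdot\mid z)$ use exact values. The tests and Algorithm 2 may use values with errors up to $\beta/T^2$. A passing pair then has $|\Phi(x)-\Phi(z)|\le\beta$. A pair sent to Algorithm 2 has $|\Phi(x)-\Phi(z)|\ge\beta/2$ and $\|x-z\|_A\le n$.

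Since $n\ge200d$, Gaussian concentration gives

$$
\mathbb P(\|\xi\|>n)\le\mathbb E\big[\|\xi\|\,\mathbf 1\{\|\xi\|>n\}\big]\le e^{-n}. \tag{11}
$$

**Proof of Lemma 4.** Consider one call of Algorithm 2, in coordinates where $A=I$. The original matrix satisfies $A\succeq R^{-2}I$, so $\Phi$ is $GR^2$-Lipschitz in these coordinates.

*Some column is long.* Let $c_\tau(\cdot)=\mathbb E\,c(\cdot+\tau\xi)$. Then $|c_{\tau_0}-c|\le1/8$. Differentiating the Gaussian density gives

$$
\nabla c_1(\cdot)=\mathbb E[c(\cdot+\xi)\xi],\qquad \tau\,\partial_\tau c_\tau(\cdot)=\mathbb E[c(\cdot+\tau\xi)(\|\xi\|^2-d)].
$$

It follows that

$$
\operatorname{tr}H+\langle m,x-z\rangle=c_{\tau_0}(x)-c_{\tau_0}(z).
$$

The right side has absolute value at least $1/4$, because $c(z)=0$ and $|c(x)|\ge1/2$. So some column of $[H,m]$ has length at least $1/(4(d+n))\ge1/(8n)$.

*Every column is bounded on $K$.* Let $v\in K$, so that $|\partial_vc|\le G/\beta$ almost everywhere. Gaussian integration by parts gives $|\langle m,v\rangle|\le G/\beta$. It also gives

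$$
\big|\mathbb E[c(\cdot+\tau\xi)(\langle v,\xi\rangle\xi_i-v_i)]\big|=\tau\big|\mathbb E[\partial_vc(\cdot+\tau\xi)\,\xi_i]\big|\le\tau G/\beta .
$$

Thus every column has inner product at most $2G/\beta$ in absolute value with $v$.

*Estimation.* By (8), $\log(1/\tau_0)\le\Lambda$. So each entry of each sample is subexponential with norm $O(\Lambda)$. Let $\zeta=1/(32n^{3/2})$. By Bernstein's inequality, $O(n^4\Lambda^2)$ samples estimate all columns to within $\zeta/2$, except with probability $1/(2T^2)$.

Evaluation errors change $c$ by at most $2/T^2$. If all sampled $\xi$ have length at most $n$, this changes each estimated column by less than $\zeta/2$. By (8) and (11), the total error is at most $\zeta$ except with probability $T^{-2}$. There are at most $n\le T$ calls, so all of them are this accurate with probability at least $1-1/T$.

*Counting updates.* On that event, the longest estimated column has length at least $1/(16n)$. For $v\in K$,

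$$
|\langle w,v\rangle|\le16n\Big(\frac{2G}\beta+\zeta\|v\|\Big)=\frac{32n^2G}\epsilon+\frac{\|v\|}{2\sqrt n}.
$$

In the original coordinates, the new matrix $A^+$ therefore satisfies

$$
\|v\|_{A^+}^2\le\Big(1+\frac1{2n}\Big)\|v\|_A^2+\frac{2048\,n^4G^2}{\epsilon^2}.
$$

Initially $\|v\|_A\le1$. After at most $n$ updates, $\|v\|_A^2\le\sqrt e\,(1+2048n^5G^2/\epsilon^2)\le\Gamma^2$.

Since $K$ contains the ball of radius $1/R$, we get $A\preceq\Gamma^2R^2I$. Each update doubles $\det A$, which starts at $R^{-2d}$. The number of updates is thus at most $2d\log_2(\Gamma R^2)\le n/3$, by (8). ∎

**Proof of Lemma 5.** Take $u$ from Lemma 1 and use coordinates in which $A=I$. Properties (5) and (6) are invariant under this linear change, and now $\|u\|\le\Gamma$. Write the points of the phase as $x_0,z_0,x_1,z_1,\dots$. Sums over $k$ run over the remaining iteration budget, which is at most $T$.

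*Step 1: reference densities.* Every point reached through passing tests lies in the ball $\mathcal B$ of radius $2nT$ around $x_0$. Define

$$
\pi(x)=\frac{e^{-(\Phi(x)-\Phi^*)/\beta}}{T\operatorname{vol}\mathcal B},\qquad Z(z)=\int\mathcal N(x-z)\,e^{-\operatorname{clip}((\Phi(x)-\Phi(z))/\beta)}\,dx,\qquad\hat\pi=\pi Z .
$$

Then $\int_{\mathcal B}\pi\le1/T$, $Z\ge1/e$ and $q(x\mid z)\le e^2\mathcal N(x-z)$. Moreover,

$$
\hat\pi(z)\,q(x\mid z)=\pi(x)\,\mathcal N(z-x)\quad\text{whenever }|\Phi(x)-\Phi(z)|\le\beta. \tag{12}
$$

Let $\nu_k$ be the subprobability density of $z_k$ on the event that all tests through $(x_k,z_k)$ pass. Let $\mu_{k+1}$ be that of $x_{k+1}$ on the event that $(x_{k+1},z_k)$ also passes.

Let $\chi_k(x,z)$ and $\chi_k'(x,z)$ be the probabilities of passing these two tests, given the tested pair and given that all earlier tests passed. With exact values they are indicators. In all cases they vanish unless (12) applies.

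Put $a_k=\mu_k/\pi$ and $b_k=\nu_k/\hat\pi$. By (12),

$$
a_{k+1}(x)=\int b_k(z)\chi_k'(x,z)\,\mathcal N(z-x)\,dz,\qquad b_{k+1}(z)=\int a_{k+1}(x)\chi_{k+1}(x,z)\,q(x\mid z)\,dx. \tag{13}
$$

We have $\nu_0\le1$, and $\nu_0$ vanishes where $\Phi>\Phi(x_0)+\beta$. Also $\operatorname{vol}\mathcal B\le(4nT)^d$. Hence (8) gives

$$
b_0\le e^2\,T\,(4nT)^d\,e^{(\Phi(x_0)-\Phi^*)/\beta}\le M:=\exp\Big(\frac{\Phi(x_0)-\Phi^*}\beta+\frac n4\Big).
$$

By (13), all $a_k$ and $b_k$ are at most $M$. Since $\epsilon/\beta=n$, the mass of $\mu_k$ on $\{\Phi>\Phi(x_0)+\epsilon\}$ is at most $e^{-3n/4}/T$. Summing over $k$ proves the second claim.

*Step 2: integration by parts.* For fixed $z$ and almost every $x$,

$$
-\nabla_x\log q(x\mid z)=x-z+\beta^{-1}\mathbf 1\{|\Phi(x)-\Phi(z)|\le\beta\}\,\nabla\Phi(x).
$$

Here we used that $\nabla\Phi=0$ almost everywhere on a level set. Apply (6) to $q(\cdot\mid z)$ and integrate against $\nu_k$. The indicator is at least $\chi_k'$, so (5) gives

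$$
\int\mu_{k+1}\,(\operatorname{gap}_{\psi,K}-\eta)\le\beta\Big(d\int\nu_k+S_k+S_k'\Big), \tag{14}
$$

where

$$
S_k=\iint\nu_k(z)\,q(x\mid z)\,\chi_k'(x,z)\,\langle z-x,u(x)\rangle\,dx\,dz,
$$

and $S_k'$ is the same integral with $1-\chi_k'$ in place of $\chi_k'$.

A phase contains at most one failed test. Splitting according to whether $\|x-z\|\le n$, and using (11), we obtain

$$
\sum_kS_k'\le\Gamma\,(n+e^2Te^{-n})\le2n\Gamma. \tag{15}
$$

*Step 3: entropy dissipation.* Let $\Theta(t)=(1+t)\log(1+t)-t$ for $t\ge0$. It is convex, with $\Theta(0)=0$ and $0\le\Theta(t)\le t\log(1+t)$. In particular $\Theta(\chi t)\le\chi\Theta(t)$ for $\chi\in[0,1]$.

Define the Lyapunov function $E_k=\int\Theta(b_k)\hat\pi\ge0$. Then

$$
E_0\le\log(1+M)\le(\Delta+\epsilon)/\beta .
$$

By (12), (13) and Jensen's inequality,

$$
\iint\Theta(b_k\chi_k')\,\pi(x)\mathcal N(z-x)\,dx\,dz\le E_k,\qquad E_{k+1}\le\int\Theta(a_{k+1})\,\pi. \tag{16}
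$$

For $a,b\ge0$ and $r\in\mathbb R$, the Fenchel-Young inequality for the exponential reads

$$
(b-a)r\le\Theta(b)-\Theta(a)-\Theta'(a)(b-a)+(1+a)(e^r-1-r).
$$

Let $\lambda=n/(8\Gamma^2)$, so that $\lambda\Gamma\le1$. Apply the inequality with

$$
b=b_k(z)\chi_k'(x,z),\qquad a=a_{k+1}(x),\qquad r=\lambda\langle z-x,u(x)\rangle,
$$

and integrate against $\pi(x)\mathcal N(z-x)$ over $x\in\mathcal B$ and $z\in\mathbb R^d$. The terms are as follows.

- For fixed $x$, $r$ is a centered Gaussian. By (12), the left side therefore integrates to $\lambda S_k$.
- The term containing $\Theta'(a)$ integrates to zero, by (13).
- The difference $\Theta(b)-\Theta(a)$ integrates to at most $E_k-E_{k+1}$, by (16).
- For fixed $x$, the mean of $e^r-1-r$ is at most $e^{\lambda^2\Gamma^2/2}-1\le\lambda^2\Gamma^2$.

Thus

$$
\lambda S_k\le E_k-E_{k+1}+\lambda^2\Gamma^2\Big(\frac1T+\int\mu_{k+1}\Big).
$$

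Both $\sum_k\int\nu_k$ and $\sum_k\int\mu_{k+1}$ are at most $\mathbb EN$. Summing over $k$ gives

$$
\sum_kS_k\le\frac{8(\Delta+\epsilon)\Gamma^2}{n\beta}+\frac n8\,(1+\mathbb EN). \tag{17}
$$

Insert (15) and (17) into the sum of (14). Use $d\le n/8$ and $\beta n=\epsilon$, and let $\eta\to0$. This proves the first claim. ∎

**Proof of Theorem 1.** By (11), some tested pair has $\|x-z\|_A>n$ with probability at most $(1+e^2)Te^{-n}\le1/T$. Outside this event and the exceptional event of Lemma 4, the algorithm runs all $T$ iterations in at most $n$ phases. Each of these phases satisfies the hypothesis of Lemma 5.

That hypothesis is determined at the start of a phase. We may therefore sum Lemma 5 over those of the first $n$ phases that satisfy it. Their lengths add up to at most $T$. By (3) and (4), the gap always lies in $[0,G]$. We use this bound for the unsuccessful iterations, of which there are at most $n$, and on the exceptional events. This gives

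$$
\mathbb E\operatorname{gap}_{\psi,K}(\hat x)\le\frac\epsilon4+\frac{8(\Delta+\epsilon)\Gamma^2+3n\epsilon\Gamma+nG+2G}{T}\le0.6\,\epsilon .
$$

The second claim of Lemma 5 gives

$$
\mathbb P\big(\Phi(\hat x)>\Phi(x_0)+\epsilon\big)\le2/T+ne^{-3n/4}\le3/T.
$$

Now let the acceptance probabilities use inexact values too. Each changes by at most $2/T^2$, and the exact process makes at most $e^2T$ proposals in expectation. So the two processes can be coupled to agree except with probability $15/T$. Since $18/T\le\epsilon/(100G)$, both conclusions follow. Nothing in the algorithm or in these bounds depends on $\psi$.

The expected number of evaluations is $O(T+n^5\Lambda^2)$, which is the stated bound. ∎

**Proof of Corollary 1.** The truncated function satisfies Assumption 1, and its trust region contains the ball of radius $D$ in the unknown norm. Suppose $\Phi(\hat x)\le\Phi(x_0)+\epsilon$. By (3), every step with positive model decrease ends in $S$, so it has length at most $D$. By Lemma 2, the unrestricted gap of $\Phi$ at $\hat x$ equals the gap bounded in Theorem 1. Markov's inequality finishes the proof. ∎

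### A.3 Convergence Analysis under the Mirror-PL Condition

**Proof of Theorem 2.** Suppose we have $y$ with $g(y)-g^*\le\Delta'$, where $\epsilon\le\Delta'\le\Delta$. Run Algorithm 1 from $y$ on

$$
\bar g=\min\{g,\ g(y)+\Delta'\},
$$

with initial gap $\Delta'$, $G=2\kappa\Delta'$ and accuracy $\epsilon'=\Delta'/(20\kappa)$.

The truncation level is $g^*+c$ for some $c\in[\Delta',2\Delta']$. Let $\psi$ and $C$ be given by Definition 2 for this $c$. By condition 1 and the scale bound, $\bar g$ satisfies Assumption 1 and its trust region contains $C$.

By Theorem 1, Lemma 2 and Markov's inequality, with probability at least $0.89$ the output $\hat y$ lies below the truncation level and has $\operatorname{gap}_{\psi,C}(\hat y)\le10\epsilon'$. Condition 2 then gives $g(\hat y)-g^*\le\Delta'/2$.

Since $\Delta'/\epsilon'=20\kappa$ and $G/\epsilon'=40\kappa^2$, one run costs $\tilde O(p^5\kappa^5)$ evaluations. Perform $J=\lceil\log_2(\Delta/\epsilon)\rceil$ halving stages. In each stage, make $O(\log(2J/\delta))$ independent runs and keep the point of lowest value. A union bound completes the proof. ∎

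**Proof of Theorem 3.** Run Algorithm 1 on $\Phi$ with accuracy $\epsilon/2$. Let $Q$ be the bound on its expected number of evaluations, and let $\nu=\beta/T^2$ be the permitted evaluation error.

To evaluate $\Phi(x)$, apply Theorem 2 to $g(x,\cdot)$ from $0$. Use accuracy $\min\{1,(\nu/C_f)^{1/\theta}\}$ and failure probability $\epsilon/(2GQ)$. Return $f(x,y)+h(x)$ for the resulting $y$. By Assumption 2, the error is at most $\nu$ unless the solve fails.

Compare this with the process that returns the exact value whenever a solve fails. Theorem 1 applies to that process, and the two differ with probability at most $\epsilon/(2G)$. Since the gap is at most $G$, its expectation is at most $\epsilon$.

The matrix always satisfies $A\succeq R^{-2}I$. So every query is a point within $3nRT$ of $x_0$, plus a Gaussian vector of covariance at most $R^2I$. The lower-level initial gap, scale and accuracy enter Theorem 2 only through logarithms. Each solve therefore costs $\tilde O(p^5\kappa^5)$ in expectation. ∎

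### A.4 Proof of the Lower Bound

**Proof of Theorem 4.** Answer every query with value $0$, gradient $e_1$ and zero higher derivatives. This determines a set of distinct points $x^1,\dots,x^Q$, consisting of $0$, the queries and the outputs, with $Q\le e^{(d-1)/100}$. We construct a function consistent with these answers.

For a uniform unit vector $w\perp e_1$ and a fixed $v$,

$$
\mathbb P\big(|\langle w,v\rangle|>\|v\|/5\big)\le2e^{-(d-1)/50}.
$$

There are fewer than $Q^2/2$ pairs. So some $w$ satisfies $|\langle w,v\rangle|\le\|v\|/5$ for every difference $v=x^i-x^j$.

Let $a=(e_1+w)/\sqrt2$, and let $P$ be the orthogonal projection onto $a^\perp$. Each difference satisfies $\langle a,v\rangle^2\le0.72\|v\|^2$, and hence $|\langle a,v\rangle|\le2\|Pv\|$.

The affine function $\langle e_1,x-x^i\rangle-\langle a,x\rangle/\sqrt2$ is constant along $a$. Write it as $b_i(Px)$. Each $b_i$ has slope $1/\sqrt2$, and

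$$
|b_i(Px^i)-b_j(Px^j)|\le\sqrt2\,\|Px^i-Px^j\|.
$$

On sufficiently small disjoint balls around the points $Px^i$, the $b_i$ therefore define a $2$-Lipschitz function. Extend it to a $2$-Lipschitz function on $a^\perp$, and mollify symmetrically at a smaller radius. The result $b$ is smooth and $2$-Lipschitz, agrees with $b_i$ near $Px^i$, and satisfies $\|\nabla^2b\|\le M$ for some finite $M$.

Choose a smooth $\sigma$ with $\sigma(t)=t$ near $0$, $|\sigma|\le2$, $|\sigma'|\le1$ and $|\sigma''|\le1$. Set

$$
\Phi(x)=\sigma\big(\langle a,x\rangle/\sqrt2+b(Px)\big).
$$

Near $x^i$ this equals $\langle e_1,x-x^i\rangle$, so it reproduces all the answers. It is $3$-Lipschitz and $\Phi(0)-\Phi^*\le2$. Thus Assumption 1 holds, and $K$ is the unit ball.

Finally, $\nabla^2\Phi\preceq9I+MP$, so $\psi(x)=\frac92\|x\|^2+\frac M2\|Px\|^2$ is a mirror map. At each $x^i$, the step $s=-a/(9\sqrt2)$ has model decrease $\frac1{18}-\frac1{36}=\frac1{36}$. ∎
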